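\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\medskip}

\begin{document}

\title{More variable service can reduce losses in multiserver queues with Poisson arrivals, and some applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among service times $\tau\in[0,T]$ with a given mean, the time limit $T\wedge c$ is the smallest in the convex order. We ask whether it minimizes the loss probability of a first-come-first-served $M/G/k$ queue with bounded service times. The queue has either a finite number $r\ge1$ of waiting places, or impatient customers whose patience has a finite positive second moment. For every arrival rate and mean service time, we show that the time limit is optimal for all bounded $T$ if and only if $k=1$. The same criterion decides whether the loss probability is monotone in the convex order. These counterexamples have an atom at zero. For a finite waiting room and positive service times, we also find the exact exponential rate at which idleness vanishes as the arrival rate grows. It depends on the service distribution only through its essential infimum and its arithmetic span. Finally, in the $M/G/k$ queue without losses, for every $k\ge2$ and in light traffic, more variable service need not make the number in the system larger in the increasing convex order.
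\end{abstract}

\noindent{\bf Keywords:} Convex order. Time limits. Loss probability. Impatient customers. Insensitivity. Lattice distribution.

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} 60K25, 60E15, 90B22.

\section{Introduction}
This work is motivated by the problem of rationing time in a facility with several servers, such as a parking lot or a charging station. A customer would like to stay for a random time $T$, and the operator grants a time $\tau\in[0,T]$ with a prescribed mean. Jacobovic and Kella \cite[Section~3]{JK} showed that the time limit $T\wedge c$ minimizes $E\psi(\tau)$ for convex $\psi$, whatever $\psi$ is. With one server this also solves the queueing problem, because congestion increases in the convex order of the service time. For waiting times see, \textit{e.g.}, \cite{Stoyan}. For losses with Poisson arrivals see \cite{Miyazawa} (finite waiting room) and \cite{BBH,IT} (impatient customers). Time limits and prices for customers who choose their service durations are studied in \cite{FS,Jacobovic}. With several servers, Wolff \cite{Wolff} and Ross \cite{Ross} found that more regular service can be harmful when the arrivals are not Poisson; see also \cite{Whitt}. When the arrivals are Poisson and nobody may wait, only the mean service time matters \cite{Brumelle,Sevastyanov}. This leaves the case of Poisson arrivals, several servers and some waiting, for which we know of no earlier proof or disproof of the monotonicity of the loss probability.

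Section~\ref{sec:main} contains two theorems about this case, both for bounded service times. The first covers a finite waiting room, and also impatient customers whose patience has a finite positive second moment. It states that monotonicity and the optimality of time limits both fail for every $k\ge2$, at every arrival rate and every load. The counterexample uses zero service times and its gain is small. The second theorem concerns a finite waiting room and positive service times. It gives the exact exponential decay rate of idleness as the arrival rate tends to infinity, and shows that lattice service times let the servers stagger their departures. In Section~\ref{sec:slots} we deduce that granting time in whole slots can leave exponentially less idleness than a time limit, even for a uniformly distributed $T$. Section~\ref{sec:plain} gives a light traffic counterexample for the number of customers in the $M/G/k$ queue without losses. The corresponding question for the mean waiting time in that queue is not settled here. Finally, Section~\ref{sec:regulation} shows that monotonicity of the mean waiting time does fail under exponential patience with any finite mean, and relates this to price regulation.

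\section{The main results}\label{sec:main}
We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. For bounded random variables, $\tau\le_{cx}\tau'$ means that $E\psi(\tau)\le E\psi(\tau')$ for every convex $\psi$. The {\em equilibrium distribution} of a nonnegative $\tau$ has the density $P(\tau>x)/E\tau$.

Customers arrive according to a Poisson process with rate $\lambda$ and are served in order of arrival by $k$ identical servers. Service times are iid, bounded, and distributed like $\tau\ge0$, where $E\tau=\alpha>0$. A customer whose service time is zero leaves upon reaching a server. Put $a=\lambda\alpha$. We consider two models.
\begin{description}
\item[Model W.] There are $r$ waiting places, $1\le r<\infty$. An arrival who finds them all occupied is lost, and nobody abandons.
\item[Model P.] The waiting room is unlimited. A customer is lost if service has not begun within that customer's patience time. Patience times are iid, independent of everything else, and distributed like $V\ge0$, where $0<EV^2<\infty$.
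\end{description}
Both systems regenerate when they empty, and the cycles have a finite mean. Indeed, the first is emptied by a long enough gap between arrivals, and the second is dominated by an infinite server queue with holding time $V+\sup\tau$. Let $B_k(\tau)$ be the long-run fraction of lost customers. A service time has no effect before the service begins, so it may be drawn either on arrival or at the start of service. The word {\em history} refers to the second convention and includes the patience times of the customers who have arrived.

For a nonnegative random variable $T$ with $ET>\alpha$, consider
\begin{align}\label{eq:problem}
\min\ &B_k(\tau)\nonumber\\
\text{s.t.}\ &\tau\in[0,T]\ \text{a.s.}\\
&E\tau=\alpha\ .\nonumber
\end{align}
The {\em time limit} is $T\wedge c$, where $E(T\wedge c)=\alpha$. For bounded $T$, every feasible $\tau$ satisfies $T\wedge c\le_{cx}\tau$, by \cite[Section~3]{JK}.

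We shall compare our models with loss systems, for which the following is known \cite{Brumelle,Sevastyanov}. Suppose that there is no waiting, that service times are distributed like $S$, and that customers are admitted at rate $\eta_i$ when $i$ servers are busy. Then the stationary probability of $i$ busy servers is proportional to
\begin{equation}\label{eq:product}
\eta_0\cdots\eta_{i-1}(ES)^i/i!\ ,
\end{equation}
and, given $i$, the residual service times are iid with the equilibrium distribution of $S$. The {\em Erlang system} with $j$ servers has $\eta_i=\eta$ for $i<j$ and $\eta_j=0$. Denote
\[
w_i(\rho)=\frac{\rho^i}{i!}\ ,\qquad G_j(\rho)=\sum_{i=0}^jw_i(\rho)\ ,\qquad G_{-1}=0\ .
\]

Two more quantities are needed. The first describes the waiting room. Let $Q_t$ be its content at time $t$ when it starts empty and nobody is taken into service. In Model W this is a Poisson variable with mean $\lambda t$, capped at $r$, and $Q_\infty=r$. In Model P it is Poisson with mean $\lambda E(V\wedge t)$, for $t\le\infty$. The function $d(t)=EQ_\infty-EQ_t$ is nonincreasing, and
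\[
D=\int_0^\infty d(t)\,dt=
\begin{cases}r(r+1)/(2\lambda)&\text{in Model W,}\\ \lambda EV^2/2&\text{in Model P.}\end{cases}
\]
Thus $0<D<\infty$, and $t\,d(t)\to0$ as $t\to\infty$.

The second describes the service time. For $j\ge2$, let $S,S',R_1,\dots,R_{j-2}$ be independent, where $S'$ is distributed like $S$ and the $R_i$ have its equilibrium distribution. Run two Erlang systems with $j$ servers on the same input. One starts with the residual times $S,S',R_1,\dots,R_{j-2}$, and the other with the same ones except $S'$. The two eventually coincide. Let $\Theta_j$ be the expected time for which the first is full, minus that for the second, until they do.

The next lemma identifies the first term in which the insensitivity of the Erlang system breaks down.

\begin{lemma}\label{lem:short}
Let $S$ take finitely many values in $[1,2]$, let $\eta>0$ and put $\rho=\eta ES$. For $n>\eta/\lambda$, let $\sigma$ be distributed like $nS$ with probability $p=\eta/(\lambda n)$, and be zero otherwise. Denote
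\[
\beta=1-E(1-p)^{Q_\infty}\ ,\qquad \kappa=\frac{\eta^2D}{\lambda n^2}\ ,\qquad
Z_j(\rho)=G_j(\rho)+\frac{\beta}{1-\beta}\,w_j(\rho)\ .
\]
Then, in either model, as $n\to\infty$,
\begin{equation}\label{eq:expansion}
1-B_j(\sigma)=\frac{Z_{j-1}(\rho)}{Z_j(\rho)}-\kappa\,\frac{w_{j-2}(\rho)}{G_j(\rho)}\,(1-\eta\Theta_j)+o(\kappa)\ ,
\end{equation}
where the middle term is absent for $j=1$.
\end{lemma}

Note that the first term depends on $S$ only through its mean. The second appears because a departure which comes just after the start of another service finds a waiting room that has not had time to fill.

\medskip
\begin{proof}
Measure time in units of $n$, and call a customer {\em real} if that customer's service time is positive. Real customers arrive at rate $\eta$, and their service times are distributed like $S$. In this proof, starts and departures are those of real services. Let $x$ be the collection of residual service times, $|x|$ its size, and $x+S$ the collection with an independent copy of $S$ adjoined. Almost surely no two departures coincide, since each is an arrival epoch plus a sum of values of $S$, with different arrival epochs for different servers.

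While $|x|<j$, nobody waits and the system behaves like the Erlang system. If a departure occurs when $|x|=j$ and $Q$ customers wait, then a new service starts at once with probability $1-(1-p)^Q$. Call this a {\em replacement}.

\smallskip
{\em An exact identity.} Consider a reference system in which replacements occur independently with the constant probability $\beta\le1/2$. It has a stationary density of the form $C_i\prod_{l=1}^i\eta P(S>x_l)$ on unordered collections of size $i$. Indeed, for this density the balance equations reduce to $C_i=C_{i-1}$ for $i<j$ and $C_j=C_{j-1}+\beta C_j$. Hence its rate of starts is
\[
g_\beta=\frac{E|x|}{ES}=\eta\,\frac{Z_{j-1}(\rho)}{Z_j(\rho)}\ .
\]
Start the reference system at $x$. Let $v_\beta(x)$ be the expected number of starts until it is empty, minus $g_\beta$ times the expected time until then. From any state it empties within two time units with probability at least $e^{-2\eta}/2$. Therefore $v_\beta$ is bounded uniformly in $\beta$. Coupling with the Erlang system until the first replacement shows that $v_\beta\to v_0$ uniformly as $\beta\to0$. Also, $v_0$ is Lipschitz in each residual time, because changing one by $u$ affects admissions only if there is an arrival in a given interval of length $u$. For $|y|=j-1$ put
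\[
\Delta_\beta(y)=1+Ev_\beta(y+S)-v_\beta(y)\ .
\]
In the Erlang system starts occur at rate $\eta$ except when it is full. Hence
\begin{equation}\label{eq:Delta}
E\Delta_0(S,R_1,\dots,R_{j-2})=1-\eta\Theta_j\ .
\end{equation}

Call the interval between two successive epochs of starts or departures a {\em step}, and call it {\em full} if $|x|=j$ on it. Consider the number of starts at the end of a step, minus $g_\beta$ times its length, plus the increment of $v_\beta$. In the reference system this has conditional mean zero. In our system the same holds, except on full steps. There the conditional mean is $(\chi-\beta)\Delta_\beta(y)$, where $y$ is the collection left behind by the departure that ends the step, and $\chi$ is the conditional probability of a replacement given the history at the beginning of the step. Summing over a regeneration cycle gives
\begin{equation}\label{eq:identity}
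\eta\,(1-B_j(\sigma))-g_\beta=E\sum(\chi-\beta)\Delta_\beta(y)\ ,
\end{equation}
where the sum is over the full steps of the stationary system that begin in $(0,1]$.

Let $d_p(t)=p^{-1}\left[E(1-p)^{Q_t}-E(1-p)^{Q_\infty}\right]$. As $Q_t$ is stochastically smaller than $Q_\infty$, we have $0\le d_p\le d$, and $d_p\to d$ pointwise as $p\to0$. Consider a full step of length $u$. If it begins with an arrival, the waiting room is initially empty and
\begin{equation}\label{eq:arrival}
\chi-\beta=-p\,d_p(nu)\ .
\end{equation}
If it begins with a replacement, then
\begin{equation}\label{eq:replacement}
|\chi-\beta|\le p\,d(nu)+p\,\ell\ .
\end{equation}
In Model W we may take $\ell=0$, since customers left in the room only increase $\chi$, and $\chi\le\beta$. In Model P, $\ell$ is the number of customers left in the room whose patience lasts through the step.

\smallskip
{\em A coupling.} There are at most $j$ departures in $(0,1]$. Let $\xi$ be the largest number of customers waiting at one of them, with $\xi=0$ if there are none. Fix $\varepsilon\in(0,1)$. In Model W put $K=0$, and note that $\xi\le r$. In Model P let $K$ count the customers with $V\ge n\varepsilon$ whose interval from arrival to the expiry of patience meets $(0,1]$. Then $K$ is Poisson with mean $\lambda E[n+V;V\ge n\varepsilon]$, which tends to zero. A customer waiting at a departure epoch $t$ is either counted in $K$ or arrived in $(t-1,t]$. The epoch $t$ is known by time $t-1$, so the number of the latter is dominated by a Poisson variable with mean $\lambda EV$. Thus, in both models, every moment of $\xi$ is bounded in $n$, and $EK^2\to0$.

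In particular the rate of replacements, which is at most $jpE\xi$, tends to zero. Feed a stationary Erlang system with the same real arrivals. The two processes $x$ agree on $[0,1]$ if $[-t,1]$ contains no replacement and $[-t,0]$ contains an interval of length two without real arrivals. Letting $n\to\infty$ and then $t\to\infty$, we see that they agree on $[0,1]$ with probability tending to one.

\smallskip
{\em Steps that begin with a replacement.} Let $F_\varepsilon$ be the event that some departure in $(0,1]$ leaves behind a residual time smaller than $\varepsilon$. A departure with $Q$ waiting customers is followed by a replacement with probability at most $pQ$. By \eqref{eq:replacement}, the contribution of these steps to \eqref{eq:identity} is bounded in absolute value by a constant times
\[
p^2E\left[\xi\,(d(0)+\xi)1_{F_\varepsilon}+\xi\,(d(n\varepsilon)+K)\right].
\]
By the coupling, $P(F_\varepsilon)$ converges to its value for the Erlang system, and that value vanishes as $\varepsilon\to0$. By the Cauchy--Schwarz inequality, the contribution is $o(n^{-2})$.

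\smallskip
{\em Steps that begin with an arrival.} By \eqref{eq:arrival}, these contribute
\begin{equation}\label{eq:main}
-\frac{\eta p}{n}\,E\int_0^11_{\{|x_t|=j-1\}}\,n\,d_p(nu_t)\,\Delta_\beta(y_t)\,dt\ ,
\end{equation}
where $u_t=\min(x_t+S)$ and $y_t$ is what remains of $x_t+S$ after time $u_t$. At most $2j$ services are in progress during $[0,1]$, so on every path $\int_0^1n\,d(nu_t)\,dt\le 2jD+n\,d(n)$. The integral in \eqref{eq:main} is therefore uniformly bounded. Its expectation changes by $o(1)$ if we replace $x_t$ by the Erlang process and $\Delta_\beta$ by $\Delta_0$.

For $j=1$ this expectation is $O(n\,d(n))=o(1)$. For $j\ge2$, the Erlang system has $j-1$ busy servers with probability $w_{j-1}/G_j$. Given this, the smallest residual time has a bounded density, whose limit at zero is $(j-1)/ES$. Substitute $nu$ as the variable of integration. Dominated convergence, the continuity of $\Delta_0$ and \eqref{eq:Delta} show that the expectation converges to
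\[
D\,\frac{w_{j-1}}{G_j}\,\frac{j-1}{ES}\,(1-\eta\Theta_j)=D\eta\,\frac{w_{j-2}}{G_j}\,(1-\eta\Theta_j)\ .
\]
Inserting this in \eqref{eq:identity} and dividing by $\eta$ gives \eqref{eq:expansion}.
\end{proof}

Identity \eqref{eq:identity} is a version of the standard perturbation formula for Markov chains; see \cite{Schweitzer}. To reach an arbitrary load we add rare and very long services, a device used for the $M/G/k$ queue in \cite{GHDZ}.

\begin{lemma}\label{lem:long}
Let $\sigma\ge0$ be bounded with a positive mean. Let $\sigma_L$ equal a constant $c_L$ with probability $1/(\lambda L)$, and be distributed like $\sigma$ otherwise, where $c_L/L\to A\in(0,\infty)$. Denote
\[
y_j=\prod_{i=1}^j\frac{1}{1-B_i(\sigma)}\ ,\qquad Y_l=\sum_{i=0}^l\frac{A^i}{i!}\,y_{l-i}\ ,
\]
with $y_0=1$. Then, in either model, $1-B_k(\sigma_L)\to Y_{k-1}/Y_k$ as $L\to\infty$.
\end{lemma}

\begin{proof}
Put $s_j=1-B_j(\sigma)$ and $s_0=0$, and call the services of length $c_L$ {\em long}. In the stationary system let $J(t)$ be the number of long services in progress. Let $N(t)$ be the number of services of any length that start in $(0,t]$. We first show that
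\begin{equation}\label{eq:average}
\lim_{t\to\infty}\limsup_{L\to\infty}E\left|\frac{N(t)}{\lambda t}-s_{k-J(0)}\right|=0\ .
\end{equation}
A long service starts or ends in $[0,t]$ with probability at most $2t/L$. Until this happens, the other customers see a system with $k-J(0)$ servers and service time $\sigma$. If $J(0)=k$, no service starts in that system. Otherwise it empties by a finite random time whose distribution does not depend on $L$. In Model W take the end of the first arrival-free interval of length $(r+1)\sup\sigma$. In Model P take the first time after $\sup\sigma$ at which the infinite server queue with holding times $V+\sup\sigma$ is empty. Once the system has emptied, the law of large numbers for regenerative processes applies. Moreover, $N(t)$ is at most the number of arrivals in $(0,t]$ plus the number waiting at time zero, and the latter is stochastically at most $Q_\infty$. This gives uniform integrability, and \eqref{eq:average} follows.

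Cut $[0,Lu]$ into blocks of length $t$. By stationarity and \eqref{eq:average}, for every $u>0$,
\begin{equation}\label{eq:compensator}
E\left|\frac{N(Lu)}{\lambda L}-\int_0^us_{k-J(Lv)}\,dv\right|\to0\ .
\end{equation}
Now consider the point process of long starts, with time measured in units of $L$. Its count in an interval is at most the number of long arrivals there plus the number of long customers waiting at the beginning of the interval. Long arrivals form a unit Poisson process, and the second number has mean $O(1/L)$. Hence the counts are uniformly integrable, the point processes are tight, and every weak limit is simple and stationary.

The number of long starts in $(0,Lu]$ minus $N(Lu)/(\lambda L)$ is a martingale in $u$. By \eqref{eq:compensator}, every weak limit has stochastic intensity $s_{k-i}$ at times when it has had $i$ points in the last $A$ time units. It is therefore the admission process of a stationary loss system with constant service time $A$ and rates $\eta_i=s_{k-i}$. By \eqref{eq:product},
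\[
P(J(0)=i)\to\frac{A^i}{i!}\,\frac{y_{k-i}}{Y_k}\ .
\]
Finally, $1-B_k(\sigma_L)=EN(t)/(\lambda t)$ for every $t$, and $s_jy_j=y_{j-1}$ for $j\ge1$. Thus \eqref{eq:average} gives the result.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{th:classification}
Consider Model W or Model P, and fix any $\lambda>0$ and $\alpha>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $k=1$.
\item[(ii)] $B_k(\tau)\le B_k(\tau')$ for all bounded nonnegative $\tau\le_{cx}\tau'$ with mean $\alpha$.
\item[(iii)] For every bounded $T\ge0$ with $ET>\alpha$, the time limit solves \eqref{eq:problem}.
\end{enumerate}
When $k\ge2$, (iii) fails for some $T$ which takes four values, one of them zero.
\end{theorem}

The implication from (i) to (ii) belongs to the single server theory \cite{IT,Miyazawa}, and we only recall the reason for it. The new assertion is the last one.

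\medskip
\begin{proof}
Let $k=1$, and let $U$ be the mean number of customers served in a busy period. Then $1-B_1(\tau)=U/(1+aU)$. Let $H_i$ be the partial sums of iid variables with the equilibrium distribution of $\tau$, with $H_0=0$. The known formulas for $U$ \cite{BBH,IT,Miyazawa} can be written as
\begin{equation}\label{eq:single}
U=\begin{cases}\sum_{i\ge0}a^iP(\Pi(H_i)<r)&\text{in Model W,}\\[3pt]
\sum_{i\ge0}a^iP(V_1>H_1,\dots,V_i>H_i)&\text{in Model P.}\end{cases}
\end{equation}
Here $\Pi$ is an independent Poisson process with rate $\lambda$, and the $V_i$ are independent patience times. The first series is the coefficient of $z^{r-1}$ in $(Ee^{-\lambda(1-z)\tau}-z)^{-1}$. The second is obtained by iterating the level crossing equation for the workload. An increase of $\tau$ in the convex order makes its equilibrium distribution stochastically larger. Hence $U$ decreases, and (ii) holds. Next, (ii) implies (iii) because the time limit is the smallest feasible service time in the convex order.

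Now let $k\ge2$. Take $\eta\in(0,a/2)$ and $\epsilon\in[0,1)$. Let $S=2$ with probability $\epsilon$ and $S=1$ otherwise, so that $\rho=\eta(1+\epsilon)$. Let $\sigma^\epsilon$ be the corresponding service time of Lemma~\ref{lem:short}. Let $Y_l^\epsilon$ be the numbers of Lemma~\ref{lem:long} for $\sigma^\epsilon$ and $A=a-\rho$. We claim that $\eta$, $\epsilon>0$ and $n$ can be chosen so that
\begin{equation}\label{eq:claim}
Y^\epsilon_{k-1}/Y^\epsilon_k<Y^0_{k-1}/Y^0_k\ .
\end{equation}

Write $\Gamma_j=1-\eta\Theta_j$. When the argument of $w_j$ or $G_j$ is omitted, it is $\rho$. Since $\beta\to0$, Lemma~\ref{lem:short} gives
\[
\frac{y_j}{1-\beta}=Z_j(\rho)+\kappa z_j+o(\kappa)\ ,\qquad z_j=G_j\sum_{i=2}^j\frac{w_{i-2}\Gamma_i}{G_{i-1}}\ ,
\]
where $z_0=z_1=0$. Define $e_i=e_i(\eta,\epsilon)$ by the identity of formal power series
\begin{equation}\label{eq:e}
\sum_{i\ge2}e_ix^i=e^{-\rho x}(1-x)\sum_{j\ge2}z_jx^j\ .
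\end{equation}
Passing from $y_j$ to $Y_j$ multiplies the generating function by $e^{Ax}$. Also,
\[
\sum_{j\ge0}Z_j(\rho)x^j=e^{\rho x}\left(\frac1{1-x}+\frac\beta{1-\beta}\right).
\]
As $\rho+A=a$, it follows that
\[
\frac{Y^\epsilon_l}{1-\beta}=Z_l(a)+\kappa\sum_{i=2}^le_iG_{l-i}(a)+o(\kappa)\ ,
\]
and hence
\begin{equation}\label{eq:log}
\log\frac{Y^\epsilon_{k-1}}{Y^\epsilon_k}=\log\frac{Z_{k-1}(a)}{Z_k(a)}-\kappa\sum_{i=2}^k\omega_ie_i(\eta,\epsilon)+o(\kappa)\ ,
\end{equation}
where
\[
\omega_i=\frac{G_{k-i}(a)}{G_k(a)}-\frac{G_{k-1-i}(a)}{G_{k-1}(a)}\ .
\]
Neither $\kappa$ nor the first term on the right side of \eqref{eq:log} depends on $\epsilon$. The ratio $G_{l-1}(a)/G_l(a)$ is one minus Erlang's loss probability, so it is strictly increasing in $l\ge0$. Therefore $\omega_2>0$.

It remains to expand $e_i$. The two systems in the definition of $\Theta_j$ coincide once two time units have passed without an arrival. Conditioning on the arrivals before this happens gives
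\[
\Theta_j=\sum_{i\ge0}\int_{[0,2]^i}\eta^ie^{-\eta(2+t_1+\dots+t_i)}\,E\theta_i\;dt_1\cdots dt_i\ .
\]
Here $|\theta_i|\le2(i+1)$, and the expectation is over $i+j$ independent service and residual times. Their laws extend analytically to complex $|\epsilon|\le1/2$ as measures of bounded total variation. Thus $\Theta_j$, and with it $e_i$, is analytic near $(\eta,\epsilon)=(0,0)$.

Keeping the terms with at most one arrival, we get
\[
\Theta_2=E(S\wedge S')+\eta\left[E\varphi(|S-S'|)-E\varphi(S)\right]+O(\eta^2)\ ,\qquad
\varphi(x)=\int_0^xE(t\wedge S)\,dt\ .
\]
Indeed, an arrival who finds one service in progress, with residual time $t$, keeps both servers busy for a mean time $E(t\wedge S)$. Similarly, $\Theta_3=E(S\wedge S'\wedge R_1)+O(\eta)$. Up to terms of order $\epsilon^2$,
\begin{gather*}
E(S\wedge S')=1\ ,\qquad E\varphi(|S-S'|)=\epsilon\ ,\qquad E\varphi(S)=\tfrac12+\epsilon\ ,\\
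E(S\wedge S'\wedge R_1)=1-\frac1{2(1+\epsilon)}\ .
\end{gather*}
Let $\equiv$ denote equality of power series up to multiples of $\eta^3$ and of $\epsilon^2$. Then
\[
\Gamma_2\equiv1-\eta+\eta^2/2\ ,\qquad \rho\,\Gamma_3\equiv\rho-\rho\eta+\eta^2/2\ .
\]
The differences $f_j=z_j-z_{j-1}$ are
\[
f_j=\frac{G_j}{G_{j-1}}\,w_{j-2}\Gamma_j+w_j\sum_{i=2}^{j-1}\frac{w_{i-2}\Gamma_i}{G_{i-1}}\ .
\]
Thus $f_2\equiv\Gamma_2+\rho^2/2$, $f_3\equiv\rho\,\Gamma_3$, $f_4\equiv\rho^2/2$, and $f_j\equiv0$ for $j\ge5$. By \eqref{eq:e},
\begin{align*}
e_2&=f_2\equiv1-\eta+\eta^2+\eta^2\epsilon\ ,\\
e_3&=f_3-\rho f_2\equiv\eta^2/2\ ,\\
e_4&=f_4-\rho f_3+\rho^2f_2/2\equiv0\ ,
\end{align*}
and $e_i\equiv0$ for $i\ge5$. By analyticity,
\[
\sum_{i=2}^k\omega_i\left[e_i(\eta,\epsilon)-e_i(\eta,0)\right]=\omega_2\,\eta^2\epsilon+O(\eta^3\epsilon+\epsilon^2)\ .
\]
This is positive when $\epsilon=\eta^3$ and $\eta$ is small. Fix such $\eta$ and $\epsilon$. Then \eqref{eq:log} yields \eqref{eq:claim} for all large $n$. Fix such an $n$ as well.

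For large $L$ put
\[
c=L(a-\rho)+\rho/\lambda\ ,\qquad c'=L(a-\eta)+\eta/\lambda\ ,
\]
so that $2n<c<c'$. Let $T$ equal $c'$ with probability $1/(\lambda L)$, and be distributed like $\sigma^\epsilon$ otherwise. Its values are $0,n,2n,c'$. Let
\begin{equation}\label{eq:tau}
\tau=T-n1_{\{T=2n\}}\ .
\end{equation}
Both $T\wedge c$ and $\tau$ have mean $\alpha$. They are of the form considered in Lemma~\ref{lem:long}, with $(\sigma,A)$ equal to $(\sigma^\epsilon,a-\rho)$ and $(\sigma^0,a-\eta)$, respectively. By that lemma and \eqref{eq:claim}, $B_k(\tau)<B_k(T\wedge c)$ for all large $L$.
\end{proof}

The difference produced by this proof is small. We next describe a mechanism with an unbounded relative effect, which needs neither zero nor very long service times. Let $I_\lambda(\tau)$ be the stationary mean number of idle servers. By Little's law,
\begin{equation}\label{eq:little}
B_k(\tau)=1-\frac ka+\frac{I_\lambda(\tau)}a\ .
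\end{equation}
Thus \eqref{eq:problem} is equivalent to minimizing $I_\lambda(\tau)$. When $a>k$, this quantity measures the loss in excess of the unavoidable fraction $1-k/a$. The {\em span} of $\tau$ is the largest $h>0$ for which $\tau\in h\mathbb Z$ a.s., and is zero if there is none.

\begin{theorem}\label{th:span}
In Model W, write $r=qk+m$ with integers $q\ge0$ and $0\le m<k$. Let $\tau$ be bounded and a.s.\ positive, with essential infimum $b$ and span $h$. Then
\begin{equation}\label{eq:rate}
\lim_{\lambda\to\infty}-\frac1\lambda\log I_\lambda(\tau)=qb+\frac{mh}k\ .
\end{equation}
\end{theorem}

For one server $m=0$, and the span plays no role. When $r<k$, the span is all that matters.

\medskip
\begin{proof}
Denote the right side of \eqref{eq:rate} by $\gamma$. When $h>0$, attach a {\em phase} to each server. This is a continuous function of time which is constant while the server works and grows at unit rate while it is idle. Since service times are multiples of $h$, we can choose it to be congruent modulo $h$ to the start of the current service, or to the present time if the server is idle. List the translates of the $k$ phases by $h\mathbb Z$ in nondecreasing order, with multiplicities, as continuous functions $x_i(t)$, $i\in\mathbb Z$. They are nondecreasing and piecewise linear, and $x_{i+k}=x_i+h$. The sum $x_1+\dots+x_k$ grows at a rate equal to the number of idle servers.

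\smallskip
{\em Upper bound on $I_\lambda$.} We may assume that $\gamma>0$, and hence that $b>0$. Fix $g\in(0,\gamma)$, with $g>qb$ if $mh>0$. Call $t$ {\em bad} if, for some $u\le t-g$, there are at most $k(1+(t-u)/b)$ arrivals in $(u,t]$. Let $\pi_\lambda$ be the probability that $[0,1]$ contains a bad time. Round $u$ up and $t$ down to multiples of $1/\lambda$. For $\lambda>1$, a Poisson variable with mean $i$ is at most $x$ with probability at most $\lambda^xe^{-i(1-1/\lambda)}$. Therefore
\begin{equation}\label{eq:bad}
\pi_\lambda\le(\lambda+1)\sum_{i\ge\lambda g-2}\lambda^{k(1+(i+2)/(\lambda b))}e^{-i(1-1/\lambda)}=e^{-\lambda g+o(\lambda)}\ .
\end{equation}

Suppose that $l\ge1$ servers are idle at a time $t$ which is not bad. Let $u\le t$ be the last departure from a full system. Nobody is lost in $(u,t]$, so the departures in $[u,t]$ outnumber the arrivals by $r+l$. There are at most $k(1+(t-u)/b)$ such departures. Hence $u>t-g$, and there are at least $r+l$ departures in $(t-g,t]$.

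If $mh=0$, then $g<qb$, and each server has at most $q$ departures in this interval. This is a contradiction, so $I_\lambda\le k\pi_\lambda$.

If $mh>0$, put $\delta=g-qb$, so that $0<\delta<mh/k<b$. Each server has at most $q+1$ departures in $(t-g,t]$. Hence at least $m+l$ servers have exactly $q+1$, the last of which is in $(t-\delta,t]$. So at least $m$ busy servers began their current service in $(t-\delta,t]$. Their phases are less than $\delta$ behind the common phase of the idle servers. Consequently, on an interval without bad times, and apart from isolated points, $x_i$ can increase only while $x_i<x_{i-m}+\delta$. At such a time
\[
x_i-\frac{ih}k<x_{i-m}-\frac{(i-m)h}k\le M:=\max_{j}\left(x_j-\frac{jh}k\right).
\]
Thus $M$ is constant on the interval. Every $x_i-ih/k$ lies in $[M-h,M]$, so the total idle time in the interval is at most $kh$, whatever its length. Cut time into unit blocks. Each block with a bad time contributes at most $k$ units of idle time, and the stretch up to the next such block contributes at most $kh$. Hence $I_\lambda\le k(1+h)\pi_\lambda$. In both cases, apply \eqref{eq:bad} and let $g\uparrow\gamma$.

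\smallskip
{\em Lower bound on $I_\lambda$.} Fix $\varepsilon>0$, and suppose that all servers are busy at time zero. Give each its own iid sequence of further service times, and consider the $k$ renewal processes of departures which would result if no server ever idled. We claim that there are $t_1<\infty$ and $\pi>0$, not depending on $\lambda$ or on the initial residual times, with the following property. With probability at least $\pi$, some closed subinterval of $(0,t_1]$ of length at most $\gamma+(q+1)\varepsilon$ contains at least $r+1$ of these departures.

If $h=0$, apply Blackwell's renewal theorem. For a large $t_0$, each process has an epoch in $[t_0,t_0+\varepsilon]$ with probability bounded away from zero. This is uniform because the initial residual times are bounded. With a further fixed positive probability, the next $q$ services of each server are at most $b+\varepsilon$. This gives $k(q+1)\ge r+1$ departures, as required.

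If $h>0$, the differences $x_{i+m}(0)-x_i(0)$ average to $mh/k$ over a period. Choose $i$ with $x_{i+m}-x_i\le mh/k$ and $x_i\in[t_0,t_0+h)$, where $t_0$ is large. The points $x_i,\dots,x_{i+k-1}$ correspond to the $k$ servers. By the lattice renewal theorem, with probability bounded away from zero, each server has an epoch at its point, followed by $q$ services of length $b$. As $h\le b$, the interval $[x_i,x_{i+m}+qb]$ then contains $q+1$ departures of each of $m+1$ servers, and at least $q$ of each other server. The claim follows.

The renewal processes are independent of the arrivals. With conditional probability at least $e^{-\lambda(\gamma+(q+1)\varepsilon)}$, nobody arrives in the subinterval just found. Then some server is idle by time $t_1$, since at most $r$ customers can be waiting. Once a server is idle, it remains so at least until the next arrival. Whether or not all servers are busy at time zero, we obtain
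\[
(t_1+1)I_\lambda\ge\pi\,e^{-\lambda(\gamma+(q+1)\varepsilon)}\,\frac{1-e^{-\lambda}}\lambda\ .
\]
Letting $\lambda\to\infty$ and then $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\begin{remark}{\rm
Liu and Whitt \cite{LW} showed that an overloaded many-server queue with constant service times retains its pattern of departures for a long time. The proof above uses this persistence for arbitrary lattice distributions. It adds the observation that idle periods push clustered phases apart.
}\end{remark}

The remaining sections contain applications and a further example.

\section{Slots versus time limits}\label{sec:slots}
By Theorem~\ref{th:span}, the failure of time limits is not confined to specially constructed $T$.

\begin{corollary}\label{cor:slots}
Consider Model W, where $r$ is not a multiple of $k$. Let $T$ be bounded, with a continuous distribution and essential infimum $b>0$, and let $b<\alpha<ET$. Then there is a feasible $\tau$, not depending on $\lambda$, for which $I_\lambda(\tau)/I_\lambda(T\wedge c)$ tends to zero exponentially fast as $\lambda\to\infty$. If $r<k$, the largest value of the limit \eqref{eq:rate} over positive feasible $\tau$ is $rh^*/k$, where
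\[
h^*=\max\left\{h\in(0,b]\ \middle|\ hE\lfloor T/h\rfloor\ge\alpha\right\}.
\]
\end{corollary}

\begin{proof}
The time limit has span zero and essential infimum $b$, so its rate is $qb$. For $h\in(0,b]$ put $T_h=h\lfloor T/h\rfloor$, and consider
\[
\tau=(T_h\wedge ih)+h1_{\{T>u\}}\ ,\qquad i=1,2,\dots\ ,\quad u\ge(i+1)h\ .
\]
These are positive multiples of $h$ and do not exceed $T$. As $T$ has a continuous distribution, their means fill the interval $[h,ET_h]$. Take $h=b/i_0$, with an integer $i_0$ so large that $ET_h>\alpha$. The mean $\alpha$ is then attained with some $i\ge i_0$. This $\tau$ is at least $b$ and has span at least $h$, so its rate is at least $qb+mh/k>qb$.

If $r<k$, the rate is $r/k$ times the span. A positive feasible $\tau$ with span $h>0$ satisfies $h\le\tau\le T_h$, so $h\le h^*$. The maximum defining $h^*$ is attained because $ET_h$ is continuous in $h$. The construction above with $h=h^*$ attains the bound.
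\end{proof}

For example, take two servers, one waiting place, $T$ uniform on $[1,3]$ and $\alpha=3/2$. The time limit has $c=3-\sqrt2$ and gives $I_\lambda=e^{-o(\lambda)}$. Rounding $T$ down to an integer has the same mean and is larger in the convex order, yet it gives $I_\lambda=e^{-\lambda/2+o(\lambda)}$.

\section{Example: The number of customers in an $M/G/k$ queue without losses}\label{sec:plain}
Suppose now that the waiting room is unlimited and nobody abandons. Let $X(\tau)$ be the stationary number of customers in the system. For $k=1$ and $a<1$, we have $P(X=0)=1-a$ and $P(X\le r)=(1-a)U$, with $U$ as in the first line of \eqref{eq:single}. Hence $X(\tau)$ increases stochastically when $\tau$ increases in the convex order. With more servers even the increasing convex order fails.

\begin{proposition}
For every $k\ge2$ there are positive bounded $\tau\le_{cx}\tau'$ such that, for all small enough $\lambda>0$,
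\[
E\left(X(\tau')-k+1\right)^+<E\left(X(\tau)-k+1\right)^+.
\]
\end{proposition}

\begin{proof}
We use a light traffic expansion; for this method see, \textit{e.g.}, \cite{BS}. Let $\tau\le1$. Feed an infinite server queue with the same customers. Its content $X_\infty$ is Poisson with mean $a$. Both queues are empty whenever a single server queue with the same arrivals and unit service times is empty. Consider a busy period of the latter, with $M$ customers. We have $E[M^2;M\ge k+2]=O(\lambda^{k+1})$, and busy periods begin at rate at most $\lambda$.

The integral of $(X-k+1)^+-(X_\infty-k+1)^+$ over the busy period lies in $[0,M^2]$, and vanishes if $M\le k$. If $M=k+1$, it vanishes unless the last customer finds all the others in service, say with residual times $R_{(1)}\le\dots\le R_{(k)}$. That customer then stays for a time $R_{(1)}+\tau$ instead of $\tau$. The extra stay counts as long as at least $k-1$ others are present, so the integral is $R_{(1)}\wedge(R_{(2)}-\tau)^+$.

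Arrivals find $k$ customers in the infinite server queue at rate $\lambda e^{-a}a^k/k!$, and the residual times are then iid with the equilibrium distribution. Therefore
\begin{align*}
E(X-k+1)^+={}&E(X_\infty-k+1)^+\\
&+\frac{\lambda a^k}{k!}\,E\left[R_{(1)}\wedge(R_{(2)}-\tau)^+\right]+O(\lambda^{k+2})\ ,
\end{align*}
where the $R_{(i)}$ are the order statistics of $k$ such variables, independent of $\tau$.

Let $\tau=1$ with probability $1-\epsilon$, and let it be distributed like some $\zeta\in(0,1/k)$ otherwise. The value $\tau=1$ contributes nothing to the last expectation. The equilibrium distribution is within $O(\epsilon)$ of the uniform distribution on $[0,1]$ in total variation. So this expectation is $\epsilon Ef(\zeta)+O(\epsilon^2)$, where, in terms of uniform order statistics,
\[
f(s)=E(U_{(2)}-s)^+-E(U_{(2)}-U_{(1)}-s)^+\ .
\]
We have
\[
f''(s)=k(k-1)s(1-s)^{k-2}-k(1-s)^{k-1}=k(1-s)^{k-2}(ks-1)\ ,
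\]
so $f$ is strictly concave on $(0,1/k)$. Take $\zeta=1/(2k)$ for $\tau$. For $\tau'$ let $\zeta$ be $1/(4k)$ or $3/(4k)$ with equal probabilities. Then $\tau\le_{cx}\tau'$, and the result follows by fixing a small $\epsilon$.
\end{proof}

\section{Regulation of an $M/G/k$ system with abandonments}\label{sec:regulation}
In Model P, let $V$ be exponential with rate $\theta>0$. Customers abandon at rate $\theta$ times the number waiting. By Little's law, the mean time that an arrival spends waiting is $B_k(\tau)/\theta$. Theorem~\ref{th:classification} therefore holds for the mean waiting time and for the mean queue length, however small $\theta$ is.

In the $M/G/1$ queue with customers who choose when to end their service, a convex quadratic price is socially optimal when serving is costless; see \cite{Jacobovic} and \cite[Section~11]{JK}. For comparison, take $k\ge2$, exogenous exponential patience, and the variable $T$ from the proof of Theorem~\ref{th:classification}, with $L$ so large that $c'>4n$. Suppose that a customer learns $T$ when service starts, and has marginal utility one until $T$ and zero afterwards. Under an increasing strictly convex price, the customer leaves at $T$ or when the marginal price reaches one. So every such price with mean service time $\alpha$ induces $T\wedge c$.

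Consider instead the marginal price which equals $2$ on $(n,2n)$ and $1/2$ elsewhere. A customer with $T=2n$ now leaves at time $n$. A customer with $T=c'$ stays to the end, because $(c'-2n)/2>n$. This price induces the service time \eqref{eq:tau}. It gives the same mean utility from service to those who are served, while serving more customers and making them wait less on average.

\end{document}
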